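# OPTIMAL ERROR BOUNDS FOR NOISY QUADRATIC PROBLEMS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model problem for implicit filtering is a convex quadratic plus a perturbation of size at most $\epsilon$. We consider this problem on a box in $R^N$ with sides of length at least $2h$, for an unknown Hessian with eigenvalues at least $M>0$. We give a deterministic algorithm that knows neither $\epsilon$ nor $M$ and locates the minimizer of the quadratic to within Euclidean distance $180\epsilon/(Mh)$, whatever the dimension and the condition number. It uses $(N+1)(N+2)/2+O(N^{19/10})$ function values, all at feasible points. On a cube, for every budget at least this large, we determine the best worst-case error up to absolute constants, both in the solution and in the objective. The lower bounds allow randomization. With fewer than $(N+1)(N+2)/2$ values, the worst-case error does not tend to zero with $\epsilon$.

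**Key words.** Implicit filtering, bounded noise, bound constraints, backward error, lower bounds

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C56

**1. Introduction.** In this paper we determine how accurately a noisy convex quadratic can be minimized subject to simple bounds. We begin from a result of Gilmore, Kelley, Miller, and Williams [14, Proposition 1.1] on `projgrad`, the inner iteration of implicit filtering [13], [17]. They treat $f(x)=Mx^2/2+\phi(x)$ in one unconstrained variable, with $|\phi|\le\epsilon$. For a difference step $h\ge\sqrt\epsilon$, and under conditions that tie the algorithmic parameters to $M$, they show that the iteration stops with $x=O(h/M)$. We allow any number of variables, any positive definite Hessian, and active constraints, and we replace this estimate by an optimal one.

Let $\Omega\subset R^N$ be a compact box whose sides have length at least $2h>0$. We call $\Omega$ a *cube* if all sides have length exactly $2h$. The objective is

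$$f(x)=q(x)+\phi(x),\qquad q(x)=q(0)+b^Tx+\tfrac12x^THx, \tag{1.1}$$

where $H$ is symmetric and, for some $M,\epsilon>0$,

$$H\succeq MI,\qquad |\phi(x)|\le\epsilon\ \text{ on }\Omega. \tag{1.2}$$

We assume no upper bound on $H$ and no regularity of $\phi$. We write $x^*$ for the minimizer of $q$ on $\Omega$, $x^i$ for the components of $x$, and $\|\cdot\|$ for the Euclidean norm. We set

$$n=(N+1)(N+2)/2,\qquad t=\epsilon/(Mh^2).$$

An *algorithm with budget* $Q$ evaluates $f$ at no more than $Q$ points of $\Omega$ and returns a point $x\in\Omega$. Each of these points is a Borel function of the earlier values and, for a randomized algorithm, of a random seed. We count only evaluations. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Our basic estimate is $\|x-x^*\|\le180\epsilon/(Mh)$. For $h\ge\sqrt\epsilon$ this is at most $180h/M$, as in [14], but it holds for all $h$ and is linear in $\epsilon$. No such estimate holds for `projgrad` itself. To see this, take $q=M\|x\|^2/2$ and an initial iterate $x$ with all components equal to $-h/2-\epsilon/(Mh)$. Let $\phi$ vanish at $x$ and equal $\epsilon$ at its $N$ forward neighbors. The difference gradient is then zero, and the iteration stops with $\|x\|\ge\sqrt{2N\epsilon/M}$.

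Much is now known for classes larger than (1.1). Sampling methods in several variables were analyzed through the simplex gradient in [6]. For unconstrained problems with an $L$-Lipschitz gradient, difference and model-based methods reach a gradient norm of order $\sqrt{NL\epsilon}$; see [3], [4], [9]. For convex functions an objective error $O(N\epsilon)$ is attainable [2], and nearly matching upper and lower bounds for Lipschitz convex functions are in [18]. For smooth strongly convex functions on a ball, with minimizer away from the boundary, the objective error can be made $O(\epsilon\sqrt{NL/M})$ [20, Proposition IV.3]. For (1.1), these results bound $\|x-x^*\|$ by $\sqrt\epsilon$ times a factor that grows with $N$.

The closest result we know is that of Pasechnyuk-Vilensky, Pavlov, Takáč, and Gasnikov [20, Theorem III.5]. For the *known* Hessian $H=MI$ on a ball of radius $R$, they obtain the objective error $N\epsilon^2/(2MR^2)$. They show that this is optimal up to a logarithmic factor in a range of parameters. Here the Hessian is unknown and arbitrarily ill conditioned, and on a cube our bounds match at every noise level with no logarithmic gap.

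One can also get an error linear in $\epsilon$ by fitting a quadratic on a fixed design. We show in § 3.3 that for small $\epsilon$ every such method loses a factor of order at least $\sqrt{N/\log Q}$. Our algorithm therefore follows the fit with a short adaptive phase.

We specify the algorithm for $\Omega=[-1,1]^N$. Other boxes are reduced to this one by shifting and scaling the coordinates. For an integer $s\ge1$ let

$$K_s=\{v\mid \|v\|_\infty\le1,\ \|v\|\le\sqrt s\},\qquad \|e\|_{(s)}=\max_{v\in K_s}e^Tv .$$

Up to constants, this is the norm that Montgomery-Smith [19] used to describe tails of random signed sums. From the definition,

$$|e^Tv|\le\|e\|_{(s)}\max(\|v\|_\infty,\|v\|/\sqrt s),\qquad \|e\|_{(s)}\le\sqrt s\,\|e\|. \tag{1.3}$$

We use two point sets that do not depend on $f$. Their existence is proved in Lemma 2.1. The first is a *stencil* $S\subset\{-1,1\}^N$ with

$$|S|\le CNs\,24^s,\qquad \|e\|_{(s)}\le2\max_{y\in S}|e^Ty|\quad\text{for all }e\in R^N. \tag{1.4}$$

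For the second, let $m>n$ be an integer, and let $\mu$ be the uniform probability measure on $\{-1,0,1\}^N$. The *design* is a set $X\subset\{-1,0,1\}^N$ of at most $m$ points, with weights $\alpha_y>0$, such that every polynomial $p$ of degree at most two satisfies

$$\int p^2d\mu\le\sum_{y\in X}\alpha_yp(y)^2\le\gamma^2\int p^2d\mu,\qquad \gamma=\frac{\sqrt m+\sqrt n}{\sqrt m-\sqrt n}. \tag{1.5}$$

Our difference gradient $g(x)$ costs $4|S|$ evaluations. They are feasible even when $x$ is a vertex of $\Omega$.

ALGORITHM 1.1. *Algorithm* `boxgrad`$(f,x,S)$

1. *For each $y\in S$ compute*
$$\partial_yf(x)=2f\Big(\frac{x+y}2\Big)-2f\Big(\frac{x-y}2\Big)-\frac{f(y)-f(-y)}2 .$$
2. *Return a minimizer $g(x)$ of $\max_{y\in S}|g^Ty-\partial_yf(x)|$ over $g\in R^N$.*

Sign designs were used for noisy gradients in [7], and the linear program in step 2 follows the reconstruction method of [11].

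Let $\Pi$ be the projection, in the Frobenius norm $\|\cdot\|_F$, of $R^{N\times N}$ onto the symmetric positive semidefinite matrices. The normal cone of $\Omega$ at $z$ is
$$\mathcal N(z)=\{\nu\mid\nu^T(y-z)\le0\text{ for all }y\in\Omega\}.$$
Ties are broken by a fixed rule throughout.

ALGORITHM 1.2. *Algorithm* `boxmin`$(f,s,m)$

1. *Set $r=2\sqrt s\,N^{1/3}$ and $T=\lceil s^2\gamma^2N^{2/3}\rceil$.*
2. *Find the quadratic $p$ that minimizes $\sum_{y\in X}\alpha_y(p(y)-f(y))^2$. Set $B=\Pi(\nabla^2p)$, let $x$ minimize $\nabla p(0)^Tx+\frac12x^TBx$ on $\Omega$, and compute $g(x)$.*
3. *Repeat $T$ times:*

   (a) *Minimize $g(x)^Tu+\frac12u^TBu$ subject to $x+u\in\Omega$ and $\|u\|\le r$. Set $z=x+u$ and take multipliers $\lambda\ge0$, $\nu\in\mathcal N(z)$ with*
   $$g(x)+Bu+\lambda u+\nu=0,\qquad \lambda(\|u\|-r)=0. \tag{1.6}$$

   (b) *Compute $g(z)$. Set $w=g(z)-g(x)-Bu$, $\omega=\|w\|_{(s)}$, and $a=\lambda r\sqrt s$. Record $z$ with the score $a+\omega$.*

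   (c) *If $a\ge\omega$, set $x=z$.*

   (d) *If $a<\omega$, choose $v\in K_s$ with $v^Tw=\omega$ and set $B=\Pi\big(B+\omega\,vu^T/(2sr^2)\big)$.*

4. *Return the recorded point with the smallest score.*

All subproblems are convex. The multipliers exist because $u=0$ satisfies the linear constraints and is interior to the ball. Step 3d is a rank-one correction of Broyden type [8]. The idea of improving the Hessian by a projected update when a trial step is rejected is taken from Jiang, Jin, and Mokhtari [16]. No step refers to $\epsilon$ or $M$.

The optimal errors are described by the functions

$$\mathcal D=\min\Big\{t,\ \sqrt t+\frac t{\sqrt{\log Q}},\ \sqrt N\Big\},\qquad
\mathcal G=\min\Big\{t,\ 1+\frac t{\log Q},\ 1+\sqrt{\frac N{\log Q}}\Big\}.$$

THEOREM 1.1. *There are absolute constants $C_0,C,c>0$ such that the following hold for all $N\ge1$ and $M,\epsilon,h>0$.*

(i) *Let $Q\ge n+C_0N^{19/10}$. For a choice of $s$ and $m$ that depends only on $N$ and $Q$,* `boxmin` *uses at most $Q$ evaluations. For every problem* (1.1)–(1.2) *its output satisfies*

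$$\|x-x^*\|\le\frac{180\,\epsilon}{Mh},\qquad q(x)-q(x^*)\le C\epsilon\,\mathcal G. \tag{1.7}$$

*If $\Omega$ is a cube, then also $\|x-x^*\|\le Ch\,\mathcal D$.*

(ii) *Let $\Omega$ be a cube and $Q\ge2$. For every randomized algorithm with budget $Q$, even one that knows $M$ and $\epsilon$,*

$$\sup E\|x-x^*\|\ge c\,h\,\mathcal D,\qquad \sup E[q(x)-q(x^*)]\ge c\,\epsilon\,\mathcal G,$$

*where the suprema are over the problems* (1.1)–(1.2) *with $H=MI$.*

(iii) *Let $\Omega$ be a cube and $Q<n$. For every randomized algorithm with budget $Q$ there is a problem with $\phi=0$ and $MI\preceq H\preceq3MI$ for which $E\|x-x^*\|\ge c_Nh$. Here $c_N>0$ depends only on $N$.*

We prove (i) in § 2, and (ii) and (iii) in § 3. In § 4 we apply (i) at a decreasing sequence of scales to noise that decays near the minimum.

**2. Error Estimates.** In this section we show that the output of `boxmin` is an exact solution of a problem with a slightly different linear term. All the bounds in Theorem 1.1(i) follow from this fact. Until § 2.3 we take $\Omega=[-1,1]^N$ and assume only that $H\succeq0$ and $|\phi|\le\epsilon$.

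**2.1. The Stencil and the Design.** We use two published results.

- The net theorem of Haussler and Welzl [15], with the size bound of [5]. Let $Y\subset R^N$ be finite and $0<\pi\le1/2$. Then some subset of $Y$ of size at most $C(N/\pi)\log(1/\pi)$ meets every closed half-space that contains at least $\pi|Y|$ points of $Y$.
- The theorem of Batson, Spielman, and Srivastava [1, Theorem 3.1]. Suppose that finitely many $v_y\in R^n$ satisfy $\sum v_yv_y^T=I$, and let $m>n$. Then there are $\alpha_y\ge0$, at most $m$ of them nonzero, with $I\preceq\sum\alpha_yv_yv_y^T\preceq\gamma^2I$, where $\gamma$ is as in (1.5).

The block argument in the next proof is that of [19]. The use of [1] for least squares with little oversampling is also known; see [10].

LEMMA 2.1. *For all integers $s\ge1$ and $m>n$, there are a stencil satisfying* (1.4) *and a design satisfying* (1.5).

*Proof.* Fix $e\ne0$ and choose $v\in K_s$ with $e^Tv=\|e\|_{(s)}$. Run through the indices in order, closing a block as soon as the sum of $(v^i)^2$ over it reaches 1. At most $s$ blocks are closed. If exactly $s$ are closed, then $v$ vanishes on the remaining indices, and we add them to the last block. Otherwise any remaining indices form one more block. This gives a partition into at most $s$ blocks $J$, each with $\|v_J\|^2\le2$. Hence

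$$\|e\|_{(s)}\le\sqrt2\sum_J\|e_J\|.$$

Let $y$ be uniform on $\{-1,1\}^N$. The variables $Y_J=e_J^Ty_J$ are independent and symmetric, with $EY_J^2=\|e_J\|^2$ and $EY_J^4\le3\|e_J\|^4$. The Paley–Zygmund inequality gives $P(Y_J^2\ge\|e_J\|^2/2)\ge1/12$, and so $P(Y_J\ge\|e_J\|/\sqrt2)\ge1/24$. Therefore

$$P\big(e^Ty\ge\|e\|_{(s)}/2\big)\ge24^{-s}.$$

The net theorem with $\pi=24^{-s}$ gives a single set $S$ that meets all these half-spaces. This proves (1.4).

Next let $p$ be a quadratic with Hessian $A$. Under $\mu$ the functions $y^i$, $y^iy^j$ $(i<j)$, and $(y^i)^2$ are uncorrelated, with variances $2/3$, $4/9$, and $2/9$. Thus

$$\begin{aligned}\int p^2d\mu&\ge\frac23\|\nabla p(0)\|^2+\frac49\sum_{i<j}A_{ij}^2+\frac1{18}\sum_iA_{ii}^2\\ &\ge\frac1{18}\big(\|\nabla p(0)\|^2+\|A\|_F^2\big).\end{aligned} \tag{2.1}$$

In particular the quadratics form an $n$-dimensional subspace of $L^2(\mu)$. Let $p_1,\dots,p_n$ be an orthonormal basis of it. Applying [1] to the vectors $v_y=3^{-N/2}(p_1(y),\dots,p_n(y))^T$ and absorbing the factor $3^{-N}$ into the weights gives (1.5). □

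LEMMA 2.2. *Let $\delta=20\epsilon$. For every $x\in\Omega$,*

$$\|g(x)-\nabla q(x)\|_{(s)}\le\delta. \tag{2.2}$$

*After step 2 of* `boxmin`,

$$\|B-H\|_F\le5\gamma\epsilon,\qquad q(x)-\min_\Omega q\le15\gamma N\epsilon. \tag{2.3}$$

*Proof.* Centered differences are exact for $q$, and $\nabla q$ is affine. Hence
$$\partial_yq(x)=(2\nabla q(x/2)-\nabla q(0))^Ty=\nabla q(x)^Ty.$$
Since $|\partial_y\phi(x)|\le5\epsilon$, the optimal value in step 2 of `boxgrad` is at most $5\epsilon$. Thus $|(g(x)-\nabla q(x))^Ty|\le10\epsilon$ for all $y\in S$, and (1.4) gives (2.2).

For the fitted quadratic $p$, the difference $p-q$ is the orthogonal projection of $\phi$ onto the quadratics in the weighted inner product on $X$. Applying (1.5) to $p-q$ and to the constant 1, we get

$$\int(p-q)^2d\mu\le\sum_{y\in X}\alpha_y\phi(y)^2\le\gamma^2\epsilon^2 .$$

By (2.1), both $\|\nabla p(0)-b\|$ and $\|\nabla^2p-H\|_F$ are at most $5\gamma\epsilon$. The projection $\Pi$ is nonexpansive and fixes $H$, so $\|B-H\|_F\le5\gamma\epsilon$. On $\Omega$ the model minimized in step 2 therefore differs from $q-q(0)$ by at most $5\gamma\epsilon(\sqrt N+N/2)\le15\gamma N\epsilon/2$. This gives (2.3). □

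**2.2. Backward Error.** The analysis rests on an alternative. An iteration with a large score reduces either $q(x)$ or $\|B-H\|_F$ by a definite amount, and leaves the other unchanged.

PROPOSITION 2.3. *Let $z$ be the output of* `boxmin`. *There is $\nu\in\mathcal N(z)$ such that $e=\nabla q(z)+\nu$ satisfies*

$$\|e\|_{(s)}\le180\,\epsilon. \tag{2.4}$$

*In particular, $z$ minimizes $q(x)-e^Tx$ on $\Omega$.*

*Proof.* In any iteration, (1.6) and the definition of $w$ give
$$\nabla q(z)+\nu=(\nabla q(z)-g(z))+w-\lambda u.$$
By (2.2) and (1.3), $\|\nabla q(z)+\nu\|_{(s)}\le\delta+\omega+a$. Since $9\delta=180\epsilon$, it suffices to find an iteration with $a+\omega\le8\delta$. Assume that $a+\omega>8\delta$ in all $T$ iterations.

Consider an iteration that takes step 3c. Then $a\ge\omega$ and $a>4\delta$. Put $\rho=r/\sqrt s=2N^{1/3}$. Since $\|u\|_\infty\le2\le\rho$ and $\|u\|/\sqrt s\le\rho$, (1.3) gives $|y^Tu|\le\rho\|y\|_{(s)}$ for all $y$. As $q$ is quadratic,

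$$\begin{aligned}q(z)-q(x)&=\tfrac12(\nabla q(x)+\nabla q(z))^Tu\\ &\le\tfrac12(g(x)+g(z))^Tu+\rho\delta\\ &\le g(x)^Tu+\tfrac12u^TBu+\rho(\omega/2+\delta).\end{aligned}$$

We have $\nu^Tu\ge0$, because $\nu\in\mathcal N(z)$ and $x\in\Omega$. Taking the inner product of (1.6) with $u$ and using $B\succeq0$ gives
$$g(x)^Tu+\tfrac12u^TBu\le-\lambda r^2=-\rho a.$$
Hence

$$q(z)-q(x)\le-\rho(a/2-\delta)<-\rho\delta .$$

Step 3d does not change $x$. So, by (2.3), step 3c is taken at most $15\gamma N\epsilon/(\rho\delta)=\frac38\gamma N^{2/3}$ times.

Now consider an iteration that takes step 3d. Then $\omega>4\delta$. Since $\nabla q(z)-\nabla q(x)=Hu$, (2.2) gives $\|w-(H-B)u\|_{(s)}\le2\delta$. Therefore
$$v^T(H-B)u\ge\omega-2\delta>\omega/2.$$
Let $\theta=\omega/(2sr^2)$ and let $B_+$ be the updated matrix. Because $\Pi$ is nonexpansive and fixes $H$,

$$\begin{aligned}\|B_+-H\|_F^2&\le\|B-H\|_F^2-2\theta\,v^T(H-B)u+\theta^2\|v\|^2\|u\|^2\\ &\le\|B-H\|_F^2-\theta\omega+\theta^2sr^2\\ &=\|B-H\|_F^2-\frac{\omega^2}{4sr^2}.\end{aligned}$$

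The decrease exceeds $4\delta^2/(sr^2)=400\epsilon^2/(s^2N^{2/3})$. Step 3c does not change $B$. So, by (2.3), step 3d is taken at most $\frac1{16}s^2\gamma^2N^{2/3}$ times.

Since $s,\gamma\ge1$, the two counts add up to less than $T$. This contradiction completes the proof. □

**2.3. Proof of Theorem 1.1(i).** We first choose $s$ and $m$. By (1.4), and because $s^3(24/25)^s$ is bounded, the number of evaluations is at most

$$m+4(T+1)|S|\le m+C\gamma^2N^{5/3}25^s. \tag{2.5}$$

Let $Q'=Q-n\ge C_0N^{19/10}$, where $C_0\ge4$, and take

$$m=n+\lceil N^{19/10}/2\rceil,\qquad s=\Big\lceil\frac{\log Q'}{57\log25}\Big\rceil .$$

Then $m-n\le N^{19/10}$ and $m\le2n\le6N^2$. It follows that $\gamma\le4m/(m-n)\le48N^{1/10}$. Also $25^s\le25(Q')^{1/57}$ and $N^{28/15}\le(Q'/C_0)^{56/57}$. So (2.5) is at most

$$n+N^{19/10}+CN^{28/15}(Q')^{1/57}\le n+\big(C_0^{-1}+CC_0^{-56/57}\big)Q'.$$

This is at most $Q$ if $C_0$ is a sufficiently large absolute constant. Moreover $Q\le3N^2+Q'\le(Q')^2$, and hence

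$$s\ge c\log Q. \tag{2.6}$$

Now let $\Omega$ be a general box and let $x$ be the output. Put $d=\|x-x^*\|$ and $\Delta=q(x)-q(x^*)$. Let $v$ be the vector $x-x^*$ in the scaled coordinates, so that $\|v\|\le d/h$ and $\|v\|_\infty\le2$. The scaled Hessian is positive semidefinite, so Proposition 2.3 applies. Since $\nu^Tv\ge0$, it gives $\nabla q(x)^T(x-x^*)\le e^Tv$. With $\eta=180\epsilon$, strong convexity and (1.3) yield

$$Md^2\le\Delta+\tfrac12Md^2\le\nabla q(x)^T(x-x^*)\le\eta\max(\|v\|_\infty,\|v\|/\sqrt s). \tag{2.7}$$

We bound the maximum in (2.7) in three ways. First, it is at most $d/h$, which gives

$$d\le\frac\eta{Mh},\qquad\Delta\le\frac{\eta^2}{2Mh^2}.$$

Second, it is at most $2+d/(h\sqrt s)$, which gives

$$d\le\sqrt{\frac{2\eta}M}+\frac\eta{Mh\sqrt s},\qquad\Delta\le2\eta+\frac{\eta^2}{2Mh^2s}.$$

Third, it is at most $2+2\sqrt{N/s}$, which gives $\Delta\le2\eta(1+\sqrt{N/s})$. On a cube we also have $d\le2h\sqrt N$. Substituting $\epsilon=Mh^2t$ and (2.6) completes the proof. □

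**3. Lower Bounds.** In this section we show that the errors in Theorem 1.1(i), and the leading term $n$ of the budget, are optimal on a cube. We also show that adaptivity is necessary. Scaling to $\Omega=[-1,1]^N$ replaces $M$ by $Mh^2$ and divides distances by $h$. We may therefore take $h=1$, so that $t=\epsilon/M$.

**3.1. Proof of Theorem 1.1(ii).** We use the noise to hide a random linear term, as in [18], [20], and [21]. The different branches of $\mathcal D$ and $\mathcal G$ come from varying the number of variables in that term.

Let $\ell=2\log(16Q)$, so that $1\le\ell\le10\log Q$. Fix $1\le k\le N$. Let the first $k$ components of $w\in R^N$ be independent uniform signs, and let the others be zero. Put

$$a=\frac{\epsilon}{\min(k,\sqrt{k\ell})},\qquad q_w(x)=\frac M2\|x\|^2-a\,w^Tx,$$

and let $\phi_w(x)$ be the point of $[-\epsilon,\epsilon]$ nearest to $aw^Tx$. Then $f_w=q_w+\phi_w$ agrees with $f_0=M\|x\|^2/2$ wherever $|aw^Tx|\le\epsilon$. If $k\le\ell$, this holds on all of $\Omega$. If $k>\ell$, Hoeffding's inequality shows that it fails at a fixed point of $\Omega$ with probability at most $2e^{-\ell/2}=1/(8Q)$.

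Fix the seed, run the algorithm on $f_0$, and call the output $x$. With probability at least $7/8$, $f_w=f_0$ at all points evaluated in this run. In that case the output for $f_w$ is also $x$. By the symmetry $w\mapsto-w$, with probability at least $1/2$ there are at least $k/2$ indices $i\le k$ with $w^ix^i\le0$.

The minimizer of $q_w$ on $\Omega$ is $x^*=\beta w$, where $\beta=\min(1,a/M)$. The function $q_w$ is separable. Each index $i\le k$ with $w^ix^i\le0$ contributes at least $\beta^2$ to $\|x-x^*\|^2$. It contributes at least $a\beta-M\beta^2/2\ge a\beta/2$ to the objective error, and the other indices contribute nonnegative amounts. Hence, with probability at least $3/8$, the output for $f_w$ satisfies

$$\|x-x^*\|\ge\beta\sqrt{k/2},\qquad q_w(x)-q_w(x^*)\ge ka\beta/4 .$$

We now average over the seed. The two suprema in (ii) are at least absolute multiples of

$$\beta\sqrt k=\min\Big\{\sqrt k,\ \frac t{\sqrt{\min(k,\ell)}}\Big\} \tag{3.1}$$

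and

$$ka\beta=\epsilon\min\Big\{\max\big(1,\sqrt{k/\ell}\big),\ \frac t{\min(k,\ell)}\Big\}, \tag{3.2}$$

respectively. It remains to choose $k$.

If $t\le1$, then $k=1$ makes (3.1) equal to $t\ge\mathcal D$. If $t>1$, take $k=\min\{N,\lfloor\max(t,t^2/\ell)\rfloor\}$. Then $k\min(k,\ell)\le t^2$, so (3.1) equals

$$\sqrt k\ge2^{-1/2}\min\{\sqrt N,\max(\sqrt t,t/\sqrt\ell)\}\ge c\,\mathcal D .$$

In (3.2), the choice $k=1$ gives $\epsilon\min(1,t)$. The choice $k=N$ gives at least $\epsilon A$, where $A=\min(\sqrt{N/\ell},t/\ell)$. The larger of the two is at least $\frac\epsilon2\min(t,1+A)\ge c\,\epsilon\,\mathcal G$. □

**3.2. Proof of Theorem 1.1(iii).** Lower bounds of order $N^2$ for minimizing a quadratic from exact values are due to Yao [22] for deterministic algorithms and to Dorn et al. [12] for randomized ones. We need the exact count $n$. After $n-1$ evaluations, a line of quadratics remains consistent with the data. We show by a dimension count that the minimizer is unlikely to be nearly constant along this line. We then use a Gaussian reflection, a device also used in [20].

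By rescaling function values we may take $M=1$. In this proof $C_N$ denotes constants that depend only on $N$. Let $V$ be the $n$-dimensional space of quadratics, with the Euclidean norm
$$|p|^2=p(0)^2+\|\nabla p(0)\|^2+\|\nabla^2p\|_F^2.$$
Let $q_0(x)=\|x\|^2$ and $\sigma=1/(10\sqrt n)$. Take $q=q_0+\sigma\xi$, where $\xi$ is a standard Gaussian vector in $V$. Let $U$ be the closed ball of radius $1/2$ about $q_0$. By Markov's inequality, $P(q\notin U)\le0.04$. For $q\in U$ we have $\frac32I\preceq H\preceq\frac52I$. The unconstrained minimizer $x^*(q)=-H^{-1}b$ then has norm at most $1/3$ and lies in $\Omega$.

Fix the seed. We may assume that the algorithm makes at least one evaluation, the first at a point $y$. Each evaluation is a linear functional on $V$. Orthonormalize these functionals as they occur, skipping those in the span of earlier ones. Complete the list by a fixed rule to an orthonormal basis $p_1,\dots,p_n$, and put $\zeta_j=\langle p_j,\xi\rangle$.

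Each $p_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. By rotational invariance and induction, the $\zeta_j$ are independent standard normal variables. Since $Q<n$, the output is a function of $\zeta_1,\dots,\zeta_{n-1}$. The last basis element $p=p_n$ is orthogonal to $p_1$, so $p(y)=0$.

We claim that, for all $\eta>0$ below a bound that depends only on $N$,

$$P\big(q\in U,\ \|\nabla p(x^*(q))\|\le\eta\big)\le C_N\eta. \tag{3.3}$$

For a unit vector $u\in R^N$, let $Z_u\subset V$ be the subspace of quadratics that are constant in the direction $u$. It has dimension $n-N-1$. Let $Z$ be the union of the $Z_u$.

Suppose that the event in (3.3) occurs, and write $x^*=x^*(q)$. Put $\tilde p(x)=p(x)-\nabla p(x^*)^Tx$ and $A=\nabla^2p$. Then $|\tilde p-p|\le\eta$, $|\tilde p(y)|\le\eta\sqrt N$, and $\nabla\tilde p(x^*)=0$. The last identity gives

$$\tilde p(x)=\tilde p(y)+\tfrac12(x-x^*)^TA(x-x^*)-\tfrac12(y-x^*)^TA(y-x^*).$$

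Hence $1-\eta\le|\tilde p|\le\eta\sqrt N+C_N\|A\|$, and so $\|A\|\ge1/C_N$ for small $\eta$. The symmetric matrix $H^{-1/2}AH^{-1/2}$ thus has an eigenvalue of modulus at least $1/C_N$. Consequently $H+\tau A$ is singular for some real $\tau$ with $|\tau|\le C_N$.

The quadratic $z=q+\tau\tilde p$ has a singular Hessian and is stationary at $x^*$. It is therefore constant in the direction of a null vector of its Hessian, and so $z\in Z$. Moreover, since $p$ is orthogonal to $p_1,\dots,p_{n-1}$,

$$|z|\le C_N,\qquad|\langle p_j,q-z\rangle|\le C_N\eta\quad\text{for }j<n. \tag{3.4}$$

Next we cover the bounded part of $Z$ that occurs in (3.4). Let $P_u=I-uu^T$. If $z\in Z_u$, then $z=z\circ P_u$. For another unit vector $u'$, the quadratic $z\circ P_{u'}$ lies in $Z_{u'}$ and is within $C_N|z|\,\|u-u'\|$ of $z$. Take an $\eta$-net of the unit sphere and, for each of its points $u'$, an $\eta$-net of the ball of radius $C_N$ in $Z_{u'}$. We obtain a fixed set of at most

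$$C_N\eta^{-(N-1)}\eta^{-(n-N-1)}=C_N\eta^{-(n-2)}$$

points. On the event in (3.3), one of these points $z'$ satisfies $|\langle p_j,q-z'\rangle|\le C_N\eta$ for all $j<n$.

For fixed $z'$, and given $\zeta_1,\dots,\zeta_{j-1}$, the variable $\langle p_j,q-z'\rangle$ is normal with variance $\sigma^2$. So these $n-1$ inequalities hold with probability at most $C_N\eta^{n-1}$. A union bound over $z'$ proves (3.3).

Choose $\eta$, depending only on $N$, so that the probability in (3.3) is at most $0.06$. Let $q'=q-2\sigma\zeta_np$, which corresponds to changing the sign of $\zeta_n$. Then $q'$ has the same distribution as $q$ and produces the same output $x$. It lies in $U$ exactly when $q$ does. Since $P(|\zeta_n|\ge1/2)\ge0.6$, with probability at least $1/2$ we have $q,q'\in U$ and

$$\|x^*(q)-x^*(q')\|\ge\tfrac25\|\nabla q'(x^*(q))\|=\tfrac45\sigma|\zeta_n|\,\|\nabla p(x^*(q))\|\ge\tfrac25\sigma\eta .$$

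By the triangle inequality, $E[\mathbf 1_U(q)\|x-x^*(q)\|]\ge\sigma\eta/10$. This holds for every seed. Averaging over the seed, we find a fixed $q\in U$ whose expected error is at least $c_N=\sigma\eta/10$. □

We may apply (iii) with any $M'\ge M$ in place of $M$, and obtain an expected objective error of at least $M'c_N^2h^2/2$. Hence for $Q<n$ the worst-case objective error over the class (1.1)–(1.2) is infinite.

**3.3. Fixed Designs.** The next result covers interpolation, least squares, and any other deterministic use of points chosen in advance.

PROPOSITION 3.1. *Let $\Omega$ be a cube and $t\le1/(2\sqrt N)$. Suppose that a deterministic algorithm evaluates $f$ at $Q\ge1$ points chosen in advance. Then for some problem* (1.1)–(1.2) *with $H\preceq3MI$,*

$$\|x-x^*\|\ge\frac{\epsilon}{12Mh}\sqrt{\frac N{2\log(4Q)}} .$$

*Proof.* Let $\Lambda=\sqrt{2N\log(4Q)}\ge\sqrt N$. By Hoeffding's inequality and a union bound, some $w\in\{-1,1\}^N$ has $|w^Ty|\le\Lambda$ at all $Q$ points $y$. Let

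$$q_0(x)=M\|x-w/2\|^2,\qquad q_1(x)=q_0(x)+(\epsilon/\Lambda)\,x^1\,w^Tx .$$

These differ by at most $\epsilon$ at the $Q$ points. With admissible noise they therefore give the same data, and hence the same output.

The Hessian of $q_1$ differs from $2MI$ by at most $2\epsilon\sqrt N/\Lambda\le M$ in norm, so it lies between $MI$ and $3MI$. The norm of $\nabla q_1(w/2)$ lies between $\epsilon N/(2\Lambda)$ and $\epsilon N/\Lambda$. Thus the unconstrained minimizer of $q_1$ is at a distance from $w/2$ between $tN/(6\Lambda)$ and $tN/\Lambda\le1/2$. In particular it is feasible. The common output is at distance at least $tN/(12\Lambda)$ from one of the two minimizers. □

**4. Application to Decaying Noise.** In this section we let the perturbation be larger away from $x^*$, as in [13] and as proposed in [14]. The perturbation may then include a nonquadratic part of the objective. We follow implicit filtering in calling the inner algorithm at a decreasing sequence of scales. A comparison of successive outputs guards against reducing the scale too far.

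Let $\Omega_0=\Omega$ be a cube and $h_j=2^{-j}h$. Each call to `boxmin` uses the parameters of § 2.3 for the budget $n+\lceil C_0N^{19/10}\rceil$.

ALGORITHM 4.1. *Algorithm* `boxfilter`$(f,\Omega,k)$

1. *Let $x_0$ be the output of* `boxmin` *on $\Omega_0$.*
2. *For $j=0,\dots,k-1$:*

   (a) *Choose a cube $\Omega_{j+1}\subset\Omega_j$ of side $2h_{j+1}$ that contains $\{x\in\Omega_j\mid\|x-x_j\|_\infty\le h_{j+1}\}$.*

   (b) *Let $x_{j+1}$ be the output of* `boxmin` *on $\Omega_{j+1}$.*

   (c) *If $\|x_{j+1}-x_j\|>h_j$, stop and return $x_j$.*

3. *Return $x_k$.*

COROLLARY 4.1. *Let $\Omega$ be a cube, and let $f$ be given by* (1.1) *with $H\succeq MI$, $M>0$. Assume that $0\le\epsilon\le Mh^2/720$ and that*

$$|\phi(x)|\le\epsilon+\frac M{2880}\|x-x^*\|_\infty^2\quad\text{on }\Omega .$$

*Then the output $x$ of* `boxfilter` *satisfies*

$$\|x-x^*\|\le\max\big\{2^{-k-1}h,\ 135\sqrt{\epsilon/M}\big\}.$$

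*Proof.* Let $J\ge1$ be the first index with $h_J^2<720\epsilon/M$, and let $J=\infty$ if $\epsilon=0$. Suppose that $j<J$ and $x^*\in\Omega_j$. Then $x^*$ minimizes $q$ on $\Omega_j$, and $|\phi|\le\epsilon+Mh_j^2/720\le Mh_j^2/360$ there. By (1.7),

$$\|x_j-x^*\|\le h_j/2, \tag{4.1}$$

and so $x^*\in\Omega_{j+1}$. By induction, (4.1) holds for every computed $x_j$ with $j<J$. In particular, step 2c cannot stop the iteration while $j+1<J$.

If $k<J$, the output is $x_k$ and (4.1) applies. Otherwise the output is $x_i$ for some $i\ge J-1$, and the test in step 2c gives

$$\|x_i-x^*\|\le h_J+\sum_{j\ge J-1}h_j=5h_J<135\sqrt{\epsilon/M}.\qquad\square$$

**5. Conclusions.** For the problem (1.1)–(1.2) on a cube and budgets $Q\ge n+C_0N^{19/10}$, the best worst-case errors are of order $h\mathcal D$ in the solution and $\epsilon\mathcal G$ in the objective. One deterministic algorithm attains both without knowing $\epsilon$ or $M$. In this range an unknown, ill-conditioned Hessian costs only a constant factor in accuracy compared with the known Hessian $MI$. When $\epsilon\le Mh^2$, the optimal distance is of order $\epsilon/(Mh)$, and further evaluations do not improve this order.

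We have not settled the budgets $n\le Q<n+C_0N^{19/10}$, nor proved matching lower bounds for boxes with unequal sides. The constants are not optimized, and we have not estimated the cost of constructing $S$ and $X$.
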